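\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Dueling Teams with Shared Players and Consistent Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dueling teams problem of Cohen, Schmidt-Kraepelin and Mansour, a learner compares disjoint teams of $k$ out of $n$ players in order to find a \emph{Condorcet winning team}, one that beats every team disjoint from it. The order on teams is \emph{consistent}: which of two players is better does not depend on their teammates. We ask how far disjointness must be relaxed, or consistency strengthened, before polynomially many noiseless duels suffice. Disjointness must be relaxed halfway. If the teams in a duel may share $r$ players, then polynomially many duels suffice for a deterministic learner if and only if $r\ge k/2-\mathcal O(\log k)$, and randomization moves this threshold by only $\Theta(\sqrt k)$. For every $r$ we determine the deterministic complexity up to a factor polynomial in $k$. At $r=0$ its exponential base is $3\sqrt3/(3\sqrt3-2)\approx1.626$. Consistency, in contrast, needs a single further step. If it also holds for pairs of players, then $\mathcal O(n\log k+k^4)$ disjoint duels suffice, and the first term is optimal. A polynomial bound was previously known only for additive orders.
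\end{abstract}

\section{Introduction}

A coach who wants to select a strong team often sees only the results of matches, and these say little about any one player. Cohen, Schmidt-Kraepelin and Mansour \cite{CSM} model this situation as an extension of dueling bandits \cite{YBKJ}. There is an unknown total order on the $k$-subsets of $n$ players, a duel compares two disjoint teams, and the learner must name a team that no disjoint team beats.

Two assumptions shape this model. \emph{Consistency} says that replacing one player by another is either always an improvement or never one, so the players are totally ordered. \emph{Disjointness} hides part of this order, because two players can never be tried with the same teammates. Without it, the problem would be ordinary selection. With it, even noiseless feedback is hard to use. The algorithm of \cite{CSM} for consistent orders performs $\mathcal O(nk\log k+k^22^{5k}\log k)$ duels. Their polynomial bound, $\mathcal O(nk\log k+k^5)$, requires the strength of a team to be the sum of its players' values. Their lower bound is $n-2k$, and we know of no published improvement of these bounds.

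There is much room between disjoint teams and unrestricted comparisons. Two advertised bundles can have some products in common, although customers may be unable to rank bundles that are nearly identical. There is also much room between consistency, which is an ordinal condition on single substitutions, and additivity. This leads to our question: \emph{how far must each of the two assumptions be moved before the problem becomes easy?}

For disjointness, the answer is halfway. Suppose that the teams in a duel may share up to $r$ players, while the goal stays the same. We give an explicit function $\Phi(k,r)$ such that the optimal deterministic number of duels lies between
\[
\Omega\big(n\log(2k-2r)+\Phi(k,r)\big)\qquad\text{and}\qquad \mathcal O\big(n\log(2k-2r)+k^4\,\Phi(k,r)\big).
\]
The function equals $1$ for $r\ge k/2-1$ and is $2^{\Theta(k-2r)}$ otherwise. Thus an overlap of $49\%$ leaves the problem exponential, also for randomized learners, whereas an overlap of $50\%$ makes it polynomial. In the original model, the base $32$ of the known upper bound drops to $1.625\ldots$, and this value is exact. The threshold is specific to \emph{finding} a winner. We show that \emph{checking} a given team takes about $4^{k-r}$ duels, which settles a question of \cite{CSM} and is still exponential at $r=k/2$.

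For consistency, one step is enough. Call an order \emph{pair-consistent} if the comparison of two pairs of players is also independent of their teammates. Nothing is assumed about larger groups. For $n=3k$ there are doubly exponentially many such orders, and only $2^{\mathcal O(k^2)}$ of them are additive. Nevertheless, $\mathcal O(n\log k+k^4)$ disjoint duels suffice. This improves both terms of the additive bound of \cite{CSM} and is optimal for deterministic learners when $n\ge k^4$.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:tiers} develops the tools common to our algorithms. We treat shared players in Section~\ref{sec:overlap} and pair consistency in Section~\ref{sec:pairs}. Section~\ref{sec:ext} discusses checking and noise. Proofs omitted from the main text are given in full in the appendix.

\subsection{Related Work}

\noindent\textbf{Dueling teams.} The closest work is \cite{CSM}. From it we take the notion of a witness, the binary search \emph{Uncover}, the procedure \emph{ReducePlayers}, and the idea of refining a weak order on the players by permuting witnesses. Their additive algorithm offsets an unknown difference between two players against a witnessed difference between two others, and Section~\ref{sec:pairs} uses an ordinal form of this idea. Our lower bound in terms of $n$ is a new analysis of their reverse lexicographic adversary.

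\noindent\textbf{Condorcet winners.} The cost of finding a Condorcet winner has been studied for tournaments \cite{MD} and for dueling bandits \cite{STV}. There, any two alternatives may be compared, and the bounds grow with the number of alternatives, which for us is $\binom nk$.

\noindent\textbf{Comparison oracles.} Building on \cite{KLMZ}, Cohen-Addad et al.\ \cite{CA} optimize an unknown additive function over any family of subsets of $[n]$ with $\widetilde{\mathcal O}(n^2)$ comparisons. They may compare any two feasible sets, and they rely on additivity. Hiding a set that few queries can detect, as we do in Section~\ref{sec:overlap}, is a classical way to prove oracle lower bounds \cite{NW}.

\noindent\textbf{Orders on sets.} Consistency is a fixed-size form of responsiveness \cite{Roth}. Requiring it for groups of every size gives de Finetti's axiom for comparative probability, which is known to be weaker than additivity \cite{KPS}. Pair consistency retains this axiom only for groups of size at most two.

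\section{The Dueling Teams Problem with Overlap}\label{sec:model}

There are $n\ge3k$ players, a \emph{team} is a set of $k$ players, and $\succ$ is an unknown strict total order on teams. We write $S+a$ and $S-a$ for adding and removing a player. Fix an integer $0\le r<k$ and put
\[
d=k-r,\qquad \lambda=k-2r.
\]
A \emph{duel} is an ordered pair of teams $(P,Q)$ with $|P\cap Q|\le r$, or equivalently $|P\triangle Q|\ge2d$. Its \emph{outcome} says whether $P\succ Q$. For every $r$, the learner must output a \emph{Condorcet winning team}, that is, a team $A$ with $A\succ B$ for all teams $B$ disjoint from $A$. The case $r=0$ is the deterministic setting of \cite{CSM}. We count duels in the worst case and do not restrict computation. Algorithms are deterministic unless stated otherwise.

\medskip\noindent\textbf{Consistency:} We always assume that there is a total order $\succ$ on the players such that $a\succ b$ implies $S+a\succ S+b$ for all $(k-1)$-sets $S$ that avoid $a$ and $b$. Hence $P\succeq Q$ whenever $P$ \emph{dominates} $Q$, meaning that the players of $Q$ can be matched to equal or better players of $P$. The \emph{best response} to $A$ consists of the best $k$ players outside $A$. It is contained in the set $A^*_{2k}$ of the best $2k$ players, and $A$ is Condorcet winning if and only if it beats its best response.

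\medskip\noindent\textbf{Pair consistency:} A consistent order is \emph{pair-consistent} if, for any four distinct players $x,a,y,b$, the comparison of $S+x+a$ with $S+y+b$ is the same for all $(k-2)$-sets $S$ that avoid them. If the former team is better, we write $xa\succ yb$.

\medskip
An order is \emph{additive} if it ranks teams by the sum of their players' values. Additive orders are pair-consistent, but the converse is far from true. Take positive integer values of size $\mathcal O(n^2)$ whose pairwise sums are distinct \cite{ET}, rank the teams by total value, and break ties \emph{arbitrarily}. Teams that differ in at most two players never tie, so the result is pair-consistent. For $n=3k$, some total is shared by $2^{\Omega(k)}$ teams, which yields $2^{2^{\Omega(k)}}$ orders. The additive orders correspond to the cells cut out by $2^{\mathcal O(k)}$ hyperplanes in $\mathbb R^{3k}$, so there are only $2^{\mathcal O(k^2)}$ of them.

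\section{Tiers: Refining a Weak Order on the Players}\label{sec:tiers}

A \emph{witness} for $a\succ b$ is a set of at most three duels whose outcomes imply $a\succ b$ in every consistent order. A duel is \emph{sensitive} to $\{a,b\}$ if its outcome changes when the transposition $(a\,b)$ is applied to both teams. The next lemma adapts two tools of \cite{CSM} to overlapping teams.

\begin{lemma}\label{lem:uncover}
(i) Given a duel that is sensitive to $\{a,b\}$, a witness for $a\succ b$ or for $b\succ a$ can be found with $\mathcal O(1)$ duels.

(ii) Given $d$ disjoint pairs of players and a set $K$ of $r$ further players, the subroutine \emph{Uncover} performs $\mathcal O(\log(2d))$ duels and returns one of the pairs, $\{x,y\}$, and sets $S,S'$ with
\[
S+x\succ S'+y\qquad\text{and}\qquad S'+x\succ S+y.
\]
Here $S\cap S'=K$, and each of the other pairs has one player in $S$ and one in $S'$. In particular, $x\succ y$.
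\end{lemma}

The learner cannot choose which pair \emph{Uncover} resolves. This does no harm if the $d$ pairs are the pending comparisons of $d$ separate runs of a selection algorithm, which gives a faster preprocessing step.

\begin{lemma}\label{lem:reduce}
With $\mathcal O(n\log(2d)+k^3\log(2k))$ duels one can find a set $R\supseteq A^*_{2k}$ of fewer than $6k$ players.
\end{lemma}

Every best response lies in $R$, so we ignore the other players from now on. The learner maintains a partition of $R$ into \emph{tiers} $T_1,T_2,\dots$, where every player of a tier is better than every player of a later tier. Initially $R$ is the only tier. A \emph{conflict} consists of two duels with different outcomes, one of which is the image of the other under a permutation that maps each tier to itself.

\begin{lemma}\label{lem:refine}
Given a conflict, the learner can refine the partition into strictly more tiers. Hence there are fewer than $6k$ refinements. Together they cost $\mathcal O(k^2)$ duels.
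\end{lemma}

It therefore suffices to design a \emph{round}, a procedure that returns either a Condorcet winning team or a conflict. Within a round, $T$ denotes the tier of the $2k$-th best player and $U$ the union of the earlier tiers. We put
\[
u=|U|,\qquad t=|T|,\qquad z=u+t-2k\ge0.
\]
If $z=0$, then $U\cup T=A^*_{2k}$, and the winner of any disjoint duel within this set is Condorcet winning. \emph{All rounds below therefore assume $z\ge1$.}

\section{Shared Players}\label{sec:overlap}

For an integer $z\ge0$, define
\[
h_z=\Big\lceil\frac{z+3r}2\Big\rceil,\qquad \Phi_z=\prod_{i=1}^z\frac{k+i}{h_z+i},\qquad \Phi(k,r)=\max_{0\le z\le\max\{0,\lambda-2\}}\Phi_z .
\]

\begin{theorem}\label{thm:overlap}
For consistent orders, a Condorcet winning team can be found with $\mathcal O(n\log(2d)+k^4\Phi(k,r))$ duels. Every algorithm needs $\Omega(n\log(2d)+\Phi(k,r))$ duels.
\end{theorem}

The threshold at $k/2$ and the exact base for disjoint duels follow from these estimates.

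\begin{lemma}\label{lem:phi}
If $\lambda\le2$, then $\Phi(k,r)=1$. Otherwise $(4/3)^{\lambda-2}\le\Phi(k,r)\le6^\lambda$. Moreover, $\Phi(k,0)$ is within a factor polynomial in $k$ of $\beta^k$, where $\beta=3\sqrt3/(3\sqrt3-2)$.
\end{lemma}

We first describe the algorithm, then prove the two lower bounds, and finally turn to randomized learners.

\paragraph{Algorithm Cover} The algorithm avoids testing its candidate against every possible best response. It lends about half of the candidate's strong players to the opponent, so that a single win rules out many responses. Shared players can be lent without being given up. To select the duels we use the standard probabilistic bound for Tur\'an systems.

\begin{lemma}\label{lem:turan}
Let $s\le m\le N$ and $N\ge1$. An $N$-set has a family of at most $\lceil N\binom Ns/\binom ms\rceil$ subsets of size $s$ such that every subset of size $m$ contains one of them.
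\end{lemma}
\begin{proof}
Draw that many $s$-subsets independently and uniformly. A fixed $m$-subset contains none of them with probability at most $\exp(-N)$, and there are at most $2^N$ such subsets.
\end{proof}

\begin{lemma}\label{lem:cover}
For consistent orders, there is a round with $\mathcal O(k^2\Phi(k,r))$ duels.
\end{lemma}
\begin{proof}
If there are $d$ disjoint pairs, each inside a tier, then \emph{Uncover} returns a conflict. So we may assume that the partition is \emph{stable}, meaning that
\begin{equation}\label{eq:stable}
\sum_i\lfloor |T_i|/2\rfloor\le d-1 .
\end{equation}
In particular, each tier has at most $2d-1=k+\lambda-1$ players. Let $C$ be the tier of the $k$-th best player, and let $p$ be the number of players in earlier tiers.

\emph{Case 1: $|C|\le k$.} Output the team $A$ consisting of these $p$ players and any $k-p$ players of $C$. At most $p$ players of $C$ lie outside $A$. Those in the best response can be matched to the first $p$ players, and the rest of the best response lies in later tiers. Thus $A$ dominates its best response.

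\emph{Case 2: $|C|>k$ and $C=T$.} Here $u<k$. From $t\le2d-1$ we get $u\ge z+2r+1$, and so $z\le\lambda-2$. Write $U=U_1\cup U_2$, where $|U_1\cap U_2|=r$ and the two sizes differ by at most one. Complete $U_1$ and $U_2$ to teams using disjoint subsets of $T$, and perform this duel. Name the sets so that the side of $U_1$ wins. Then
\[
h:=|U_2|\ge\lfloor(u+r)/2\rfloor\ge h_z .
\]
Fix $X\subseteq T$ of size $k-u$ and let $A=U\cup X$. The set $T\setminus X$ has $k+z$ players. By Lemma~\ref{lem:turan}, it has a family $\mathcal F$ of $(k-h)$-subsets such that each of its $k$-subsets contains a member of $\mathcal F$. We have $|\mathcal F|=\mathcal O(k\Phi_z)$, because
\[
\binom{k+z}{k-h}\Big/\binom k{k-h}=\prod_{i=1}^z\frac{k+i}{h+i}\le\Phi_z .
\]
For each $F\in\mathcal F$, choose a set $Y_F$ of $h-r$ out of the $h+z$ players in $T\setminus(X\cup F)$, and perform the duel $(U_1\cup X\cup Y_F,\;U_2\cup F)$. It is the image of the first duel under a permutation of $T$, so a loss of the first team is a conflict. If there is no loss, output $A$. Its best response $B$ is a $k$-subset of $T\setminus X$ and contains some $F\in\mathcal F$. By domination,
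\[
A\succeq U_1\cup X\cup Y_F\succ U_2\cup F\succeq B .
\]

\emph{Case 3: $|C|>k$ and $C\ne T$.} Here $u>k$. By \eqref{eq:stable} we have $|C|+t\le2d$, so $t\le\lambda-1$. Let $m=2k-u$. Split $U$ into disjoint sets $U_1,U_2$ whose sizes differ by at most one, complete them to disjoint teams from $T$, and name them so that the side of $U_1$ wins. Then $s=k-|U_2|$ is $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$.

By Lemma~\ref{lem:turan}, take a family $\mathcal F$ of $s$-subsets of $T$ such that each $m$-subset of $T$ contains a member. For each $F\in\mathcal F$, perform $(U_1\cup Y_F,\;U_2\cup F)$ for some $(m-s)$-set $Y_F\subseteq T\setminus F$. Again, a loss of the first team is a conflict. If there is none, output $A=U_1\cup V$ for some $(m-s)$-set $V\subseteq U_2$. The best response is $(U_2\setminus V)\cup E$ for an $m$-set $E\subseteq T$. Choosing $F\in\mathcal F$ inside $E$ gives
\[
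A\succeq U_1\cup Y_F\succ U_2\cup F\succeq(U_2\setminus V)\cup E .
\]
Finally, $\binom ms\ge4^s/(2m+2)$, and $\binom ts\le4^s(5/4)^t$ by the binomial theorem. Thus $|\mathcal F|=\mathcal O(k^2(5/4)^\lambda)$, which is $\mathcal O(k^2\Phi(k,r))$ by Lemma~\ref{lem:phi}.
\end{proof}

Lemmas~\ref{lem:reduce}, \ref{lem:refine} and \ref{lem:cover} prove the upper bound of Theorem~\ref{thm:overlap}. When $r\ge\lfloor k/2\rfloor$, only Case~1 occurs. We next show that the cost of Case~2 is unavoidable.

\paragraph{Hiding a Group of Players} Fix $1\le z\le\lambda-2$. Partition the players into sets $U,T,L$ with
\[
u=|U|=z+2r+1<k,\qquad t=|T|=2d-1 ,
\]
so that $u+t=2k+z$. Choose weights $w$ that vanish on $T$, are close to $1$ on $U$ and close to $-1$ on $L$. Let the deviations from $\pm1$ have total absolute value less than $1$, and let all subsets of $U\cup L$ have distinct total weights.

For $H\subseteq T$, let $\omega_H$ be weights on $T$ with distinct subset sums, under which every player of $H$ is heavier than every player of $T\setminus H$. The order $\succ_H$ compares teams $P$ lexicographically by
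\[
\big(\mathbf 1[P\subseteq U\cup H],\; w(P),\;\omega_H(P\cap T)\big).
\]
This is a strict total order. To see that it is consistent, order the players by $w$, and within $T$ by $\omega_H$. Then $U\cup H$ is an initial segment. Substituting a better player therefore lowers neither of the first two coordinates. It raises the second one unless both players are in $T$, in which case it raises the third.

\begin{lemma}\label{lem:hidden}
The two teams of a duel have different weights $w$. If $(P,Q)$ is a duel with $w(P)>w(Q)$, then $P\succ_HQ$ unless $Q\cap T$ is a subset of $H$ of size at least $k-h_z$.
\end{lemma}
\begin{proof}
Equal weights would imply $P\triangle Q\subseteq T$, which is impossible because $t<2d$. Suppose that $w(P)>w(Q)$ and $Q\succ_HP$. Then $Q\subseteq U\cup H$, so $w(P\cap U)\ge w(P)>w(Q)=w(Q\cap U)$. This gives $|P\cap U|\ge|Q\cap U|$. The two sizes sum to at most $u+r$, and hence $|Q\cap U|\le\lfloor(u+r)/2\rfloor=h_z$.
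\end{proof}

\begin{lemma}\label{lem:lowerphi}
For $1\le z\le\lambda-2$, every algorithm needs at least $\Phi_z$ duels.
\end{lemma}
\begin{proof}
Run the algorithm on $\succ_\emptyset$, where $w$ decides every duel. Suppose that it outputs $A$ after fewer than $\Phi_z$ duels. Let $j=|U\setminus A|$ and $m=k-j$. Since $|A\cap T|\le k-u+j$, we have $|T\setminus A|\ge m+z$. Fix $m+z$ players of $T\setminus A$, and let $H$ consist of $m$ of them, chosen uniformly at random.

Consider a fixed set of $s\ge k-h_z$ players. It cannot lie in $H$ if $s>m$. Otherwise it does so with probability at most
\[
\prod_{i=1}^z\frac{m-s+i}{m+i}\le\prod_{i=1}^z\frac{k-s+i}{k+i}\le\frac1{\Phi_z}.
\]
By Lemma~\ref{lem:hidden} and a union bound, there is an $H$ for which $\succ_H$ agrees with all observed outcomes. So the algorithm also outputs $A$ on $\succ_H$. The team $(U\setminus A)\cup H$ is disjoint from $A$ and lies in $U\cup H$. The team $A$ does not lie in $U\cup H$, since it avoids $H$ and $u<k$. Thus $A$ is not Condorcet winning.
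\end{proof}

The next lemma completes the proof of Theorem~\ref{thm:overlap}.

\begin{lemma}\label{lem:lowern}
Even for additive orders, every algorithm needs at least $\frac15(n-2k)\log_2(2d)$ duels.
\end{lemma}

\paragraph{Randomized Learners} A learner who may err can skip the tests and complete the team at random. This works for $\lambda$ up to order $\sqrt k$. Beyond that point, the exponential cost returns.

\begin{theorem}\label{thm:random}
For consistent orders, there is a randomized algorithm with $\mathcal O(n\log(2d)+k^3\log(2k))$ duels and error probability at most $2\max\{\lambda,0\}^2/k$. If $\lambda\ge5\sqrt k$, then every randomized algorithm with error probability at most $1/2$ needs at least $\frac14(4/3)^{\lfloor\lambda/2\rfloor}$ duels.
\end{theorem}

\section{Consistent Pairs}\label{sec:pairs}

In the orders $\succ_H$, a double substitution can be harmful with most teammates and yet help with others, by moving the team into $U\cup H$. Ruling out such dependence for double substitutions removes the exponential cost altogether, even without shared players.

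\begin{theorem}\label{thm:pairs}
For pair-consistent orders and every $r$, a Condorcet winning team can be found with $\mathcal O(n\log(2d)+k^4)$ duels. For $n\ge k^4$ this is optimal up to a constant factor.
\end{theorem}

Optimality follows from Lemma~\ref{lem:lowern}. By Section~\ref{sec:tiers}, it remains to give a round with $\mathcal O(k^3)$ duels. Our round uses only disjoint teams. Let $T_1,\dots,T_\ell=T$ be the tiers that form $U\cup T$. An opponent can improve on a tested selection from $T$ by at most $z$ substitutions. The subroutine \emph{Ladder} finds $z+1$ boundaries between tiers, each of which outweighs any one such substitution. The subroutine \emph{Trade} then forces the opponent down across $z$ of these boundaries.

\paragraph{The Ladder Subroutine} Fix a representative $c_i\in T_i$ for each $i<\ell$. An index $i<\ell$ is a \emph{rung} if
\begin{equation}\label{eq:rung}
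c_i\,a\succ c_{i+1}\,b\qquad\text{for all distinct }a,b\in T .
\end{equation}
For $i=\ell-1$, we require this for every choice of $c_\ell\in T\setminus\{a,b\}$.

\begin{lemma}\label{lem:ladder}
With $\mathcal O(k^3)$ duels, \emph{Ladder} finds a conflict or at least $z+1$ rungs.
\end{lemma}
\begin{proof}
List the $2k+z$ players of $U\cup T$ tier by tier, and join consecutive players to form a path. As $z\ge1$ and $u<2k$, we have $t\ge2$, so the last edge $\{a_0,b_0\}$ lies in $T$.

While the remaining edges contain a matching of size $k$, choose such a matching that includes the last edge. This is possible because the last edge meets at most one other edge. Apply \emph{Uncover} to these $k$ pairs, with no shared players. If it returns a pair inside a tier, we have a conflict. Otherwise, delete the returned edge and continue. The last edge is never deleted.

Suppose that the loop ends after $g$ deletions. The remaining $g+1$ paths have a matching that misses at most $g+1$ players. Hence $2k+z-(g+1)\le2k-2$, that is, $g\ge z+1$. Each deleted edge joins some $x\in T_i$ to some $y\in T_{i+1}$, and different edges have different indices $i$. For such an edge, \emph{Uncover} has provided $(k-2)$-sets $S,S'$ with
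\[
S+x+a_0\succ S'+y+b_0\qquad\text{and}\qquad S'+x+b_0\succ S+y+a_0 .
\]
For each instance of \eqref{eq:rung} with this index $i$, take a tier-preserving permutation $\pi$ that maps $x,y,a_0,b_0$ to $c_i,c_{i+1},a,b$. Perform the image of the first duel under $\pi$ and the image of the second under $\pi\circ(a_0\,b_0)$. Unless this yields a conflict, we obtain
\[
\pi(S)+c_i+a\succ\pi(S')+c_{i+1}+b\qquad\text{and}\qquad\pi(S')+c_i+a\succ\pi(S)+c_{i+1}+b .
\]
If $c_{i+1}b\succ c_ia$ held, these four teams would form a cycle. By pair consistency, \eqref{eq:rung} follows.

The loop costs $\mathcal O(k\log(2k))$ duels. The tests cost $\mathcal O(k^2)$ duels for each $i<\ell-1$ and $\mathcal O(k^3)$ duels for $i=\ell-1$.
\end{proof}

\paragraph{The Trade Subroutine} Once the rungs are known, a single exchange of players turns the winner of a suitable duel into a Condorcet winning team.

\begin{lemma}\label{lem:trade}
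Given $z+1$ rungs, \emph{Trade} finds a conflict or a Condorcet winning team with $\mathcal O(k)$ duels.
\end{lemma}
\begin{proof}
We have $\ell\ge z+2\ge3$, so $c_1,c_2\in U$ and $k\ge2$. Form two disjoint teams from all of $U$ and $2k-u$ players of $T$. Put $c_1$ and $c_2$ on different sides, and if $2k-u\ge2$, give each side a player of $T$. Let $P$ be the winner and $Q$ the loser.

If $P\cap T=\emptyset$, then $Q$ contains exactly one player of $T$. Repeat the duel with each other player of $T$ in that position. Either we get a conflict, or $P$ has beaten its best response and we output $P$.

Otherwise, pick $x\in P\cap T$, let $j\in\{1,2\}$ satisfy $c_j\in Q$, and output $A=P-x+c_j$. Then $A\succ P\succ Q$. It suffices to show that $Q\succ B$ for the best response $B$ to $A$.

Let $E=Q\cap T$ and $E'=B\cap T$. We have $B\cap U=(Q\cap U)-c_j$, so $|E'|=|E|+1$. Both $E$ and $E'$ lie in $T\setminus A$, which has $|E'|+z$ players. Thus for some $s\le z$ we can write
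\[
E\setminus E'=\{a_1,\dots,a_s\},\qquad E'\setminus E=\{b_1,\dots,b_s,c_\ell\},
\]
where the second equation also fixes our choice of $c_\ell$.

The sequence $c_j,\dots,c_\ell$ begins inside $Q$ and ends outside it. Let $c_i$ be its last member in $Q$, and make the substitutions $c_i\to c_{i+1}\to\dots\to c_\ell$ one after another. Now $c_i$ is outside the team. If $i>j$, repeat the process with the sequence $c_j,\dots,c_i$. This transforms $Q$ into $Q-c_j+c_\ell$ and uses each substitution $c_i\to c_{i+1}$ with $j\le i<\ell$ exactly once.

Since $j\le2$, at least $z$ of these indices are rungs. Choose $s$ of them, and at the $m$-th chosen step also substitute $b_m$ for $a_m$. The players $a_m$ and $b_m$ are all distinct and do not occur in the sequence, so these substitutions are feasible. The process now ends at $B$. Each single substitution makes the team worse by consistency, and each double substitution does so by \eqref{eq:rung}. Hence $Q\succ B$.
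\end{proof}

Lemmas~\ref{lem:ladder} and \ref{lem:trade} provide the required round, which proves Theorem~\ref{thm:pairs}.

\section{Extensions and Discussion}\label{sec:ext}

\textbf{Checking a given team.} Cohen et al.\ \cite{CSM} ask how many duels are needed to decide whether a given team is Condorcet winning, already for $3k$ players. We can answer this up to an additive polynomial term.

\begin{theorem}\label{thm:check}
For consistent orders, whether a given team is Condorcet winning can be decided with $\binom{2d-1}{d}+\mathcal O(n\log(2d)+k^3\log(2k))$ duels. Even for additive orders, $\binom{2d-1}d$ duels are necessary.
\end{theorem}

For $n=3k$ and disjoint duels, checking thus costs $\Theta(4^k/\sqrt k)$, which is exponentially more than finding. Our algorithms, like the additive algorithm of \cite{CSM}, depend on choosing the team that they certify.

\medskip\noindent\textbf{Noisy feedback.} Suppose that the better team wins each duel independently with probability at least $1/2+\theta$. As observed in \cite{CSM}, majority votes turn an algorithm with $q$ noiseless duels into one with $\mathcal O(q\theta^{-2}\log(q/\delta))$ duels and additional error probability $\delta$. This applies to all our upper bounds.

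\medskip\noindent\textbf{Open questions.} We have not determined the optimal polynomial dependence on $k$ in Theorems~\ref{thm:overlap} and~\ref{thm:pairs}. Theorem~\ref{thm:random} locates the threshold for randomized learners but leaves their exact exponential base open.

\appendix
\section*{Appendix}

\section{Algorithms and Proofs of Section~\ref{sec:tiers}}

\begin{proof}[Proof of Lemma~\ref{lem:uncover}]
(i) Let $\pi=(a\,b)$, and name the teams so that $P\succ Q$ and $\pi(Q)\succ\pi(P)$. Suppose first that both teams contain $a$ and neither contains $b$. Then $(P,\pi(Q))$ has smaller overlap than $(P,Q)$, so we may perform it. If $P\succ\pi(Q)$, then $P\succ\pi(P)$ and $a\succ b$. Otherwise $\pi(Q)\succ P\succ Q$ and $b\succ a$. The case with $a$ and $b$ interchanged is symmetric. In every other case, one of the two possible relations between $a$ and $b$ implies both $\pi(P)\succeq P$ and $Q\succeq\pi(Q)$. The two outcomes exclude this relation, so they form a witness for the other.

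(ii) Form two teams that share $K$ and split each of the $d$ pairs. Let the $i$-th duel, for $0\le i\le d$, be obtained by exchanging the players within each of the first $i$ pairs. Duels $0$ and $d$ have opposite outcomes, so binary search finds two consecutive duels with opposite outcomes. These are the two stated relations, for a suitable naming $x,y$ of the pair in which they differ. If $y\succ x$, then $S+y\succ S+x\succ S'+y\succ S'+x\succ S+y$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
If $n\ge4kd$, form $d$ disjoint groups of $4k$ players and keep the others in a pool. In each group, run a selection algorithm that finds its best $2k$ players with $\mathcal O(k)$ comparisons \cite{BFPRT}. The pending comparisons form $d$ disjoint pairs, and each call to \emph{Uncover} answers one of them. When a group finishes, discard its worse half, which avoids $A^*_{2k}$, and return its better half to the pool. Then form a new group from the pool, or stop if the pool has fewer than $4k$ players.

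At most $n/(2k)+d=\mathcal O(n/k)$ groups are formed, so this costs $\mathcal O(n\log(2d))$ duels. Fewer than $4kd$ players remain. Now apply \emph{ReducePlayers} \cite{CSM}. On $N$ players with a consistent order, it performs $\mathcal O(Nk\log(2k))$ disjoint duels and returns at most $6k-2$ players that include the best $2k$. Here $N<4k^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Call a pair of players in $R$ \emph{settled} if we have stored a witness for its relation. We maintain that the unsettled pairs are exactly the pairs inside tiers.

Write the permutation of the conflict as a product of fewer than $6k$ transpositions inside tiers, and perform the intermediate duels. One of them is sensitive to an unsettled pair, which we settle by Lemma~\ref{lem:uncover}(i).

Then repeat the following step as long as possible. Take an unsettled pair $\{a,a'\}$ and a third player $x$ such that a relation between $a$ and $x$ has a stored witness, while the same relation between $a'$ and $x$ has none. Apply $(a\,a')$ to the duels of this witness and perform the results. If no outcome changes, they form the missing witness, because relabeling the players preserves consistency. The opposite relation is then false, so $\{a',x\}$ was previously unsettled. If some outcome changes, Lemma~\ref{lem:uncover}(i) settles $\{a,a'\}$. Either way, a new pair is settled with $\mathcal O(1)$ duels.

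When no step applies, the two players of any unsettled pair have the same stored relations to all other players. Thus being equal or unsettled is an equivalence relation whose classes are linearly ordered. These classes are the new tiers, and they strictly refine the old ones. Over the whole execution there are $\mathcal O(k)$ conflicts and $\mathcal O(k^2)$ pairs, so the total cost is $\mathcal O(k^2)$.
\end{proof}

\section{Algorithms and Proofs of Section~\ref{sec:overlap}}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
For $\lambda\le2$ only the empty product occurs, so let $\lambda\ge3$. For $z=\lambda-2$ we have $h_z<k$, $k+z=2d-2$ and $h_z+z\le(3d-5)/2$. Every factor of $\Phi_z$ is therefore at least $(k+z)/(h_z+z)\ge4/3$. For any $z\le\lambda-2$, the bound $h_z\ge3r/2$ gives
\[
\frac{k+i}{h_z+i}\le\frac{\lambda+2r+i}{3r/2+i}\le\frac43\Big(1+\frac\lambda i\Big),
\]
so $\Phi_z\le(4/3)^z\binom{\lambda+z}z\le6^\lambda$.

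Now let $r=0$ and $\gamma=3\sqrt3/2$. By Stirling's formula, $\Phi_z=\binom{k+z}z/\binom{\lceil z/2\rceil+z}z$ is within a factor polynomial in $k$ of $\binom{k+z}z\gamma^{-z}$. The ratio of this term to its predecessor is $(k+z)/(\gamma z)$. So the maximum is attained at $z=\lfloor\alpha k\rfloor$, where $\alpha=1/(\gamma-1)<0.63$, and this index is at most $k-2$ for $k\ge6$. Since $\gamma\alpha=1+\alpha$, the maximum is, up to a polynomial factor,
\[
\Big(\frac{(1+\alpha)^{1+\alpha}}{(\gamma\alpha)^\alpha}\Big)^k=(1+\alpha)^k=\beta^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lowern}]
Give the $i$-th best player the value $-2^i$. A duel $(P,Q)$ is then lost by the team that contains the worst player of $P\triangle Q$. The adversary marks players one at a time, from the worst upward. If $P\triangle Q$ contains a marked player, the outcome is determined. Otherwise the duel is \emph{fresh}, and the adversary marks any one of the at least $2d$ players of $P\triangle Q$ and answers accordingly.

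A correct algorithm cannot stop while $2k$ players are unmarked, since $k$ unmarked players outside its output could be the best $k$. So if it always stops within $q$ duels, every run has at least $m=n-2k$ fresh duels, and $q\ge m$. Cut each run after its $m$-th fresh duel. The adversary's choices yield at least $(2d)^m$ different sequences of marked players.

Encode such a run by its outcomes (padded to $q$ bits), the positions of its fresh duels ($q$ bits), and the unordered set $M$ of marked players ($n$ bits). The outcomes determine the duels. The symmetric difference of the last fresh duel contains exactly one member of $M$, namely the player marked last. Removing this player from $M$ and proceeding backward recovers the whole sequence. Hence $m\log_2(2d)\le2q+n$. As $n\le3m\le3q$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
\emph{Upper bound.} Apply Lemma~\ref{lem:reduce}, and refine the tiers using \emph{Uncover} until \eqref{eq:stable} holds. Define $C$ and $p$ as in Lemma~\ref{lem:cover}. If $|C|\le k$, use Case~1 of that lemma. Otherwise $|C|=k+y$ with $1\le y<\lambda$. Output the first $p$ players together with a uniformly random $(k-p)$-subset $X$ of $C$.

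Let $m=\min\{k-p,y\}$. The set $C\setminus X$ has $p+y$ players, and the best response contains the best $p+m$ of them. Suppose that $m$ players of $X$ are better than the worst $y$ players of $C\setminus X$. Then the output dominates its best response: match the best $p$ opponents to the first $p$ players, the next $m$ to these players of $X$, and the others, who lie below $C$, to the rest of $X$.

If $p\ge k/2$, choose $m$ random members of $X$. Each has a uniformly random position relative to $C\setminus X$. So the probability that fewer than $y$ players of $C\setminus X$ lie below it is $y/(p+y+1)\le2y/k$. If $p<k/2$, choose $y$ random members of $C\setminus X$. For each, the probability that fewer than $m$ players of $X$ lie above it is $m/(k-p+1)\le2y/k$. In both cases, a union bound shows that the supposition fails with probability at most $2y^2/k$.

\emph{Lower bound.} Let $g=\lfloor\lambda/2\rfloor\ge\lambda/3$, and use the orders $\succ_H$ with $z=g-1$. Obtain $H$ by removing $g$ uniformly random players from $T$. Then $|U\cup H|=2k-1$, so any team not contained in $U\cup H$ loses to a disjoint team that is.

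Fix the random bits of an algorithm with at most $q$ duels, and let $A$ be its output on $\succ_\emptyset$. By Lemma~\ref{lem:hidden}, its run on $\succ_H$ is the same unless $H$ contains one of at most $q$ fixed subsets of $T$, each of size at least $k-h_z\ge d/2\ge t/4$. This has probability at most $q(3/4)^g$. Moreover, $A\subseteq U\cup H$ requires at least $k-u=\lambda-g\ge\lambda/2$ fixed players of $T$ to lie in $H$. Since $t<2k$, this has probability at most
\[
\Big(1-\frac\lambda{4k}\Big)^g\le\exp\Big(-\frac{\lambda^2}{12k}\Big)<\frac14 .
\]
Averaging over the random bits gives $1/2\le q(3/4)^g+1/4$.
\end{proof}

\section{Proofs of Section~\ref{sec:ext}}

\begin{proof}[Proof of Theorem~\ref{thm:check}]
Let $A$ be the given team. For the upper bound, compute a stable partition as in the previous proof. The best response to $A$ consists of the players outside $A$ in some initial tiers, together with a subset of known size of the next tier. That tier has at most $2d-1$ players. So there are at most $\binom{2d-1}d$ candidates, and we test $A$ against each.

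For the lower bound, partition the players outside $A$ into $M,T,L$ with $|M|=r$ and $|T|=2d-1$. Choose weights $w$ that are positive on $M$, zero on $T$ and negative on $L$, that satisfy $w(A)=w(M)$, and that are otherwise generic. For teams $P$ and $Q$, we then have $w(P)=w(Q)$ only if $P\setminus T=Q\setminus T$ or $\{P\setminus T,Q\setminus T\}=\{A,M\}$. The first alternative cannot occur in a duel. So the only duels with equal weights are those between $A$ and $M\cup F$ for a $d$-subset $F$ of $T$.

Now replace the weights on $T$ by generic values that are too small to affect any other duel. If they are all negative, then $A$ beats every team $M\cup F$. Its best response is one of these teams, so $A$ is Condorcet winning. Suppose that on this input an algorithm omits the duel for some $F_0$. For a small $\varepsilon>0$, give the players of $F_0$ values close to $\varepsilon$, and the other players of $T$ values close to $-d\varepsilon$. This reverses the omitted duel and no other. The algorithm gives the same answer, although $A$ is no longer Condorcet winning.
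\end{proof}

\end{document}
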